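# Failure of root-n consistency, and an efficient correction, for unimodal maximum likelihood in mixture regression with known, linearly independent weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** In mixture regression with a common symmetric unimodal error density, the joint maximum likelihood estimator has been asserted to be root-$n$ consistent and efficient. We show that it is neither when the likelihood is maximized over a compact parameter set and over densities bounded by a constant. We assume bounded covariates and known mixing weights that are bounded below and, together with the covariates, linearly independent. The true error density is positive and strictly unimodal, with exponentially bounded tails, finite Fisher information and a derivative of bounded variation. For any number of components, overlapping in any way, the estimation error then exceeds $n^{-4/9}(\log n)^{-C}$ with probability tending to one. The proof needs no formula for the fitted density. Under the same conditions, a one-step correction of the estimator is semiparametrically efficient. We do not prove that the exponent $4/9$ is sharp.

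**Key words and phrases:** Anti-concentration, mixture regression, profile likelihood, semiparametric efficiency, unimodal density.

## 1 Introduction

Mixture regressions describe populations made of subgroups whose labels are not recorded. Let $Z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $y$ has conditional density

$$A_\theta f(x,y)=\sum_{j=1}^k\delta_j(x)\,f(y-\beta^Tx-\alpha_j).\tag{1}$$

The weights $\delta=(\delta_1,\dots,\delta_k)^T$ are known and sum to one. The parameter of interest is $\theta=(\beta,\alpha)$, and $f$ is an unknown symmetric unimodal density.

For mixtures of shifts of a symmetric law, Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014) studied minimum contrast estimators. Balabdaoui and Doss (2018) fitted a log-concave component density at a preliminary estimate of the shifts. Ma et al. (2018) proved asymptotic normality of kernel-based estimators in mixtures of regressions.

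The manuscript SMR (2018) proposed maximizing the likelihood of (1) jointly in $(\theta,f)$. Its main result, Theorem 2 there, asserts that the maximizer $\hat\theta_n$ is root-$n$ normal and efficient. The hypotheses cannot all hold as written: the class of densities must contain every symmetric unimodal step density, yet be uniformly bounded and give mixtures of full support. Some bound is needed, since otherwise the likelihood is unbounded whenever a residual vanishes. We therefore use all symmetric unimodal densities bounded by a constant. The proof in SMR (2018) also differentiates the likelihood in $\theta$ at a fitted density that is a step function.

We show that these steps change the rate, and we supply an estimator for which the asserted conclusion holds. Both results require Conditions 1–3 below: a compact parameter set, bounded covariates, weights that are bounded below and linearly independent together with the covariates, and a regular light-tailed error density.

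* For every $k$, with probability tending to one, $\|\hat\theta_n-\theta_0\|>n^{-4/9}(\log n)^{-C}$ (Theorem 1).
* One explicit correction step gives an efficient estimator. Nonsingularity of the efficient information is proved, not assumed (Theorem 2).

The closest problem in the literature concerns the profile least squares estimator in the monotone single index model. Balabdaoui et al. (2019) obtained the rate $n^{-1/3}$ for it, and Balabdaoui and Groeneboom (2020) describe its root-$n$ consistency as open. In that model the inner optimization is an ordinary isotonic regression. In (1) each observation involves $f$ at $k$ different points, so the inner problem has no such explicit solution. Laha (2021) studied the joint maximum likelihood estimator for one symmetric log-concave component, where the fitted density is continuous on its support.

The exponent has a heuristic explanation. The fitted density has about $n^{1/3}$ jumps of height $n^{-1/3}$, and moving $\theta$ by $h$ carries about $nh$ observations across each. The resulting fluctuation $n^{1/3}h^{1/2}$ exceeds the curvature $nh^2$ when $h\ll n^{-4/9}$. Our proof shows that the fluctuation pins the maximizer: one can replace enough observations to move the true parameter by $h$ without the maximizer following it closely.

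Several ideas are borrowed. We count jumps by a version of the degrees-of-freedom argument of Meyer and Woodroofe (2000), and we obtain anti-concentration by coupling nearby laws, as in Chatterjee (2019). The correction uses a growing family of moment restrictions, following Chamberlain (1987) and Newey (1988).

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 The method

Fix $M<\infty$, and let $\mathcal F$ be the set of even densities that are nonincreasing on $[0,\infty)$ and bounded by $M$. A *maximum likelihood estimator* is any measurable $(\hat\theta_n,\hat f_n)\in\Theta\times\mathcal F$ at which $\sum_i\log A_\theta f(Z_i)$ is within $n^{1/10}$ of its supremum. Exact maximizers are included.

Write $(\theta_0,f_0)$ for the true parameter, $g_0=A_{\theta_0}f_0$, $P$ for the true law, $P_n$ for the empirical law, and $L=\log n$.

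### 2.1 A working likelihood

Let $\mathcal G$ be the convex set of even, upper semicontinuous functions $f:\mathbb R\to[0,M]$ that are nonincreasing on $[0,\infty)$ and vanish outside $[-L^2,L^2]$. Put

$$\ell_{\theta,f}=\log(A_\theta f+n^{-2}),\qquad \Lambda(\theta,f)=\sum_{i=1}^n\Big\{\ell_{\theta,f}(Z_i)-\int f+1\Big\}.$$

This criterion is concave in $f$. Let $f_\theta$ maximize it over $\mathcal G$, and set $U(\theta)=\Lambda(\theta,f_\theta)$. For compact $B$, set $U(B)=\max_{\theta\in B}U(\theta)$. These maxima exist by Helly's theorem and semicontinuity, and we choose maximizers measurably.

### 2.2 The corrected estimator

For a law $Q$ of $x$, let $a_Q(x)$ be the first coordinate of $(Q\delta\delta^T)^{-1}\delta(x)$. Then $Q(a_Q\delta_j)=1\{j=1\}$. With $r=y-\beta^Tx$ and rational $(s,t)\in\mathbb R^d\times\mathbb R$, define

$$\psi_{s,t}(x,y;\theta,Q)=\frac1{1+t^2}\Big[e^{is^Tx+itr}-a_Q(x)\cos\{t(r-\alpha_1)\}\sum_je^{it\alpha_j}Q(e^{is^Tx}\delta_j)\Big].$$

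Direct integration gives

$$\iint\psi_{s,t}\,A_\theta\phi\;dy\,dQ=0\quad\text{for every even integrable }\phi.\tag{2}$$

Fix an enumeration of the real and imaginary parts of these functions, and let $\Psi(\theta,Q)$ be the vector of the first $\lfloor L\rfloor$ of them. Evaluating $\Psi$ at $(\hat\theta_n,P_n)$, set

$$\hat\Gamma=-P_n\partial_\theta\Psi,\qquad \hat\Omega=P_n\{\Psi-E_{\hat\theta_n,\hat f_n}(\Psi\mid x)\}^{\otimes2},\qquad \hat W=(\hat\Omega+L^{-1}\mathrm{Id})^{-1}.$$

The corrected estimator is

$$\tilde\theta_n=\hat\theta_n+(\hat\Gamma^T\hat W\hat\Gamma)^{-1}\hat\Gamma^T\hat W\,P_n\Psi,\tag{3}$$

with $\tilde\theta_n=\hat\theta_n$ if an inverse does not exist.

## 3 Theoretical results

**Condition 1.** The covariate $x$ is bounded, each $\delta_j$ is bounded away from zero, and $v(x)=(x^T,\delta(x)^T)^T$ has a nonsingular second moment matrix.

**Condition 2.** $\Theta$ is compact and $\theta_0$ is an interior point.

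**Condition 3.** The density $f_0$ is even, positive, strictly decreasing on $[0,\infty)$ and absolutely continuous. Its derivative has bounded variation, and $\int f_0'^2/f_0<\infty$. Also $f_0(0)<M$, and $f_0(t)\le Ce^{-c|t|}$ for some $C,c>0$.

For $M$ large enough, Condition 3 covers the normal, logistic and Laplace densities, and the exponential power densities with shape at least one. The $\alpha_{0j}$ need not be separated, or even distinct.

**Lemma 1.** *Under Conditions 1–3 there is a constant $C$ such that, with probability tending to one,*

$$\|\hat\theta_n-\theta_0\|+\|\hat f_n-f_0\|_1\le L^Cn^{-1/3},\qquad U(\hat\theta_n)\ge U(\Theta)-2n^{1/10}.$$

For a constant $K>0$, put

$$\varepsilon=L^{-K},\qquad h=\varepsilon^3n^{-4/9},\qquad \rho=\varepsilon^2h.$$

A *cell* is an interval $(lh,(l+1)h]$ with $l\in\mathbb Z$. For an integer $m$, let $\theta_m$ be obtained from $\theta_0$ by adding $mh$ to every $\alpha_{0j}$. Let $B_m$ be the closed ball of radius $\rho$ about $\theta_m$.

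The next two lemmas say that the fitted density falls in few places, and that neighbouring local maxima are not nearly tied.

**Lemma 2.** *Assume Conditions 1–3, and let $J\subset(0,\infty)$ be a compact interval. With probability tending to one, at most $L^Cn^{1/3}$ cells carry all but $n^{-1/5}$ of the mass of $-df_{\theta_0}$ on $J$. The constant $C$ does not depend on $K$.*

**Lemma 3.** *Under Conditions 1–3, if $K$ is large enough, then for every fixed integer $m\ne0$,*

$$\Pr\{|U(B_0)-U(B_m)|\le\varepsilon^5n^{1/9}\}\to0.$$

**Theorem 1.** *Under Conditions 1–3 there is a constant $C$ such that every maximum likelihood estimator satisfies*

$$\Pr\{\|\hat\theta_n-\theta_0\|\le n^{-4/9}(\log n)^{-C}\}\to0.$$

*In particular, $n^{1/2}\|\hat\theta_n-\theta_0\|\to\infty$ in probability.*

Let $\tilde\ell$ be the efficient score for $\theta$ at $(\theta_0,f_0)$, and let $\tilde I=P\tilde\ell\tilde\ell^T$.

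**Theorem 2.** *Under Conditions 1–3, $\tilde I$ is positive definite, $\hat\Gamma^T\hat W\hat\Gamma\to\tilde I$ in probability, and*

$$n^{1/2}(\tilde\theta_n-\theta_0)=\tilde I^{-1}n^{1/2}P_n\tilde\ell+o_p(1)\to N(0,\tilde I^{-1})\quad\text{in distribution}.$$

*Thus $\tilde\theta_n$ is regular and semiparametrically efficient.*

## 4 Discussion

Under Conditions 1–3, a confidence region of diameter $O_p(n^{-1/2})$ that contains $\hat\theta_n$ has coverage tending to zero. Wald regions based on (3) are asymptotically valid. The factor $n^{1/18}$ between the two rates grows slowly, so the failure may be hard to see numerically. We report no simulations.

The exact rate of $\hat\theta_n$ is not determined here: up to logarithms, we place it between $n^{-4/9}$ and $n^{-1/3}$. Theorem 1 concerns the whole vector and makes no claim about individual coordinates. Our conditions exclude unknown weights, constant weights when $k\ge2$, unbounded covariates and polynomial tails.

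## A Appendix

### A.1 Conventions and empirical process bounds

Replacing $y$ by $y-\beta_0^Tx-\alpha_{01}$, we assume $\beta_0=0$ and $\alpha_{01}=0$. Put $\omega=n^{-1/3}$.

We write $a\lesssim b$ if $a\le CL^Cb$ for large $n$, and $a=\tilde O(b)$ if $|a|\lesssim b$. The exponent of $L$ never depends on $K$ or $m$. Unless stated otherwise, random bounds hold outside an event of probability $O(n^{-10})$. Since $|\Lambda|\lesssim n$, such events do not affect our bounds on expectations.

We use the inequality of Talagrand (1996) in the following form. For a class bounded by $b$ with variances at most $\sigma^2$, the supremum of $n|P_n-P|$ exceeds twice its mean by more than $C(\sigma\sqrt{nt}+bt)$ with probability at most $Ce^{-t}$.

Let $\Phi(x,z)=\log\sum_j\delta_j(x)e^{z_j}$. Call a function $1_B(x,y)\varphi(x)$ *elementary* if:

* $B$ is an intersection of at most two open or closed half-spaces;
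* $\varphi$ is $1$, or a first or second partial derivative of $\Phi(x,\cdot)$ at a point of $[-3L,3L]^k$.

This class is uniformly bounded, and its uniform covering numbers at radius $\eta$ are polynomial in $L/\eta$. The standard bound for such classes (Giné and Guillou, 2001) gives, for each given uniformly bounded weight $\pi$ and simultaneously for all elementary functions,

$$n|(P_n-P)(\pi1_B\varphi)|\lesssim1+\{nP(\pi^21_B)\}^{1/2}.\tag{A.1}$$

For at most $n$ fixed points, and independent centred bounded multipliers $\zeta_i$ of variance at most $\sigma^2$, Bernstein's inequality and a union bound similarly give

$$\Big|\sum_i\zeta_i(1_B\varphi)(Z_i)\Big|\lesssim1+\sigma\,\#\{i:Z_i\in B\}^{1/2}.\tag{A.2}$$

Now $\ell_{\theta,f}=\Phi(x,z(y-\beta^Tx))$, where $z_j(r)=\log\{f(r-\alpha_j)+n^{-2}\}$. The path $z$ has variation $O(L)$. Fill in its jumps by segments and integrate the gradient of $\Phi$ along it. This gives the following representation.

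**(R)** The function $\ell_{\theta,f}$ is a signed mixture, of total mass $O(L)$, of elementary functions whose sets are half-lines in $y-\beta^Tx$, or the whole space. The same holds for $\partial_j\Phi(x,z(\cdot))$ along any path in $[-3L,3L]^k$ of variation $O(L)$.

It follows that, uniformly over $f\in\mathcal G$ and $\|\theta'-\theta\|\le\rho$,

$$n|(P_n-P)(\ell_{\theta',f}-\ell_{\theta,f})|\lesssim(n\rho)^{1/2}.\tag{A.3}$$

To see this, change $\beta$ first. Each set in (R) changes on an event of probability $O(\rho)$, so (A.1) applies. Changing $\alpha$ next produces the difference

$$\sum_j(z_j'-z_j)\int_0^1\partial_j\Phi(x,z+s(z'-z))\,ds.$$

Here $z'_j-z_j$ is a mixture, of mass $O(L)$, of indicators of intervals of length at most $\rho$. Apply (R) to the other factor and use (A.1) again.

### A.2 Proof of Lemma 1

*Step 1: the rate.* Let $\theta$ range over a compact neighbourhood of $\Theta$. Put $f_0^-=f_01_{[-L^2,L^2]}$ and $q=A_\theta f+n^{-2}$, and let $q_0,\ell_0$ correspond to $(\theta_0,f_0^-)$. Define

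$$H^2=H^2(\theta,f)=E\int\{q-q_0-q_0\log(q/q_0)\}\,dy.$$

Then $P(\ell_{\theta,f}-\ell_0)-\int(f-f_0^-)=-H^2+\tilde O(n^{-2})$. Since $|\log(q/q_0)|\le CL$,

$$\|\sqrt q-\sqrt{q_0}\|_2^2\le H^2\lesssim\|\sqrt q-\sqrt{q_0}\|_2^2,\qquad P(\ell_{\theta,f}-\ell_0)^2\lesssim H^2+n^{-2}.$$

The norm here integrates over $dy$ and the law of $x$.

Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The function $\Phi$ is monotone and Lipschitz in $z$. Adding a grid in $\theta$ of mesh $\eta^2$, we see that $\{\ell_{\theta,f}\}$ has bracketing entropy $\tilde O(1/\eta)$ in $L_2(P)$.

Lemma 3.4.2 of the same book bounds the expected supremum of $\sqrt n|P_n-P|$ by $C\mathcal J(1+b\mathcal J/(\sigma^2\sqrt n))$. Here $b$ bounds the class, $\sigma$ bounds its $L_2(P)$ norms, and $\mathcal J$ is the bracketing integral up to $\sigma$, which in our case is $\tilde O(\sqrt\sigma)$. Talagrand's inequality on dyadic shells then gives

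$$n|(P_n-P)(\ell_{\theta,f}-\ell_0)|\lesssim(nH)^{1/2}+n^{1/3}.\tag{A.4}$$

Call $(\theta,f)$ *regular* if $H\lesssim\omega$. By (A.4), every pair with $\Lambda(\theta,f)\ge\Lambda(\theta_0,f_0^-)-\tilde O(n^{1/3})$ is regular. If $\|\theta-\theta_0\|\lesssim\omega$, finite Fisher information gives $H(\theta,f_0^-)\lesssim\omega$. For such $\theta$, therefore, every $f$ with $\Lambda(\theta,f)\ge U(\theta)-\tilde O(n^{1/3})$ gives a regular pair.

*Step 2: regular pairs.* We have $\int A_\theta f\,dy=\int f$ and $\int yA_\theta f\,dy=\theta^Tv(x)\int f$. The difference $q-q_0$ vanishes for $|y|>2L^2$ and has $L_2$ norm $\tilde O(\omega)$. Condition 1 thus gives $\|\theta-\theta_0\|\lesssim\omega$.

Consequently $\|\sqrt q-\sqrt{q_1}\|_2\lesssim\omega$, where $q_1=A_\theta f_0^-+n^{-2}$. At $y=\beta^Tx+\max_j\alpha_j+t$ with $t\ge0$, monotonicity and Condition 1 give

$$q+q_1\le f(t)+f_0^-(t)+2n^{-2},\qquad E(q-q_1)^2\ge c\{f(t)-f_0^-(t)\}^2.$$

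Hence, with $F=\sqrt f$ and $F_0=\sqrt{f_0}$, we have $\|F-F_0\|_2\lesssim\omega$.

Since $F_0'\in L_2$, comparing $F(t)$ with its averages over adjacent intervals of length $\omega$ yields

$$F\ge F_0-\tilde O(\sqrt\omega)\ \text{ everywhere},\qquad F\le F_0+\tilde O(\sqrt\omega)\ \text{ on }|t|\ge\omega.\tag{A.5}$$

Monotonicity also gives

$$\sum_{l\ge1}\{F(l\omega)-F((l+1)\omega)\}^2\le\omega^{-1}\|F-F(\cdot+2\omega)\|_2^2\lesssim\omega.\tag{A.6}$$

*Step 3: the peak at zero.* Let $\|\theta-\theta_0\|\lesssim\omega$ and $f=f_\theta$. Suppose that $E_s=\{f\ge f_0(0)+s\}$ has half-length $t>0$, where $s\ge L^C\sqrt\omega$ with $C$ large. By (A.5), $t\le\omega$.

Removing from $f$ a thin horizontal layer just below this level cannot increase $\Lambda$. Letting its thickness tend to zero gives

$$\sum_i(A_\theta1_{E_s}/q)(Z_i)\ge2nt.$$

Wherever the numerator is nonzero, (A.5) gives $q\ge(1+cs)g_0$. By (A.1),

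$$(1+cs)\,2nt\le2nt+\tilde O(1+\sqrt{nt}).$$

Thus $nts^2\lesssim1$, and so

$$f_\theta(t)\le f_0(0)+\tilde O\{\sqrt\omega+(nt)^{-1/2}\},\qquad t>0.\tag{A.7}$$

In particular, only $\tilde O(1)$ observations have a residual $y_i-\beta^Tx_i-\alpha_j$ in $\{f=M\}$.

*Step 4: comparison of the likelihoods.* By the tail condition, all residuals lie in $[-L^2,L^2]$. Optimality of $f=f_\theta$ against $(1-\tau)f$, as $\tau\downarrow0$, gives $\int f\le1$. Optimality against $\min\{f+\tau(f+n^{-2}),M\}1_{[-L^2,L^2]}$, together with Step 3, gives $n\int f\ge n-\tilde O(1)$.

The function $(1-n^{-1})(f+n^{-2})1_{[-L^2,L^2]}$ is therefore dominated by a member of $\mathcal F$ whose log-likelihood is at least $U(\theta)-\tilde O(1)$. This applies at a maximizer of $U$ over $\Theta$.

Conversely, the log-likelihood of any $(\theta,f)\in\Theta\times\mathcal F$ is at most $\Lambda(\theta,f1_{[-L^2,L^2]})$. Hence

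$$\Lambda(\hat\theta_n,\hat f_n1_{[-L^2,L^2]})\ge U(\Theta)-2n^{1/10}.$$

This pair is regular. Step 2 and $\int\hat f_n=1$ finish the proof. ∎

### A.3 Proof of Lemma 2

Write $f=f_{\theta_0}$ and $U_n=U(\theta_0)$. Let $U_{n+1}$ be the maximum after adding the summand of an independent observation $Z_{n+1}$, with $\mathcal G$ and $\ell$ unchanged. The gain from refitting is

$$\gamma=U_{n+1}-U_n-\Big\{\ell_{\theta_0,f}(Z_{n+1})-\int f+1\Big\}\ge0.$$

Summing over the leave-one-out samples gives $nEU_{n+1}\le(n+1)EU_n$. By (A.4),

$$E\gamma\le E(P_n-P)\ell_{\theta_0,f}\lesssim\omega^2.$$

Choose a compact range of levels in $(0,f_0(0))$ that contains $f_0(J)$ in its interior. Cover it by consecutive bands of height $1/(nh)$. Let $r_b$ be the length of $\{t>0:f(t)\in\text{band }b\}$, and put $R_b=r_{b-1}+r_b+r_{b+1}$. By (A.5) and strict monotonicity of $f_0$, $\max_bR_b=o(1)$.

Let $\chi_b$ equal one on band $b$ and fall linearly to zero across the two adjacent bands. For $0\le\tau\le1/(nh)$, both functions $f\pm\tau\chi_b\circ f$ belong to $\mathcal G$. The derivative of $\Lambda$ in this direction is therefore zero. At most $Cn\max(R_b,h)$ observations are affected, and $q$ is bounded below at them. So adding $\tau\chi_b\circ f$ costs at most $C\tau^2n\max(R_b,h)$.

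With conditional probability at least $cr_b$, the value $f(y_{n+1})$ lies in band $b$. The new summand then gains at least $c\tau$. Take $\tau$ to be a small multiple of $1/\{n\max(R_b,h)\}$. The bound on $E\gamma$ and Markov's inequality show that, with probability tending to one,

$$\sum_b\frac{r_b}{\max(R_b,h)}\lesssim n^{1/3}.\tag{A.8}$$

Consider the bands that meet the levels traversed by $f$ on $J$. Call a band *long* if $R_b>h$, and *short* otherwise. A long band is, or is adjacent to, a band with $r_b>h/3$. From there, move repeatedly to a neighbour whose $r_b$ is more than twice the current one. This stops within $O(L)$ steps, at a band contributing at least $1/5$ to (A.8). Hence there are $\tilde O(n^{1/3})$ long bands, and their total height is $\tilde O(n^{1/3}/(nh))\le n^{-1/5}$.

By (A.8), the short bands have $\sum r_b\lesssim n^{1/3}h$. They form $\tilde O(n^{1/3})$ runs, and $f$ traverses each run on one interval, possibly a point. These intervals are covered by $\tilde O(n^{1/3})$ cells. ∎

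### A.4 Proof of Lemma 3

Put $\kappa=(n\rho)^{1/2}=\varepsilon(nh)^{1/2}$, which is $n^{5/18}$ up to logarithms. Throughout, $\theta$ denotes either centre, $\theta_0$ or $\theta_m$, and $\alpha_j$ denotes its shifts.

*Step 1: moving to the centre of a ball.* We claim that

$$|\Lambda(\theta',f_{\theta'})-\Lambda(\theta,f_{\theta'})|\lesssim\kappa\qquad\text{for }\|\theta'-\theta\|\le\rho.\tag{A.9}$$

Let $F=\sqrt{f_{\theta'}}$ and $|s|\le C\rho$. Then

$$\int\{F(t+s)-F(t)\}^2dt\lesssim\rho\omega.$$

On $|t|\ge2\omega$ this follows from (A.6). On the remaining interval, monotonicity bounds the integral by $C\int_0^{|s|}\{F(t)-F(4\omega)\}^2dt$. By (A.5) and (A.7), this is $\tilde O(\rho\omega+n^{-1})$.

Let $q,q'$ correspond to $f_{\theta'}$ at $\theta,\theta'$. We obtain $\|\sqrt{q'}-\sqrt q\|_2\lesssim(\rho\omega)^{1/2}$. Bounded variation also gives $E\int|\log(q'/q)|\,dy\lesssim\rho$.

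As a function of $w=\sqrt q$, the integrand of $H^2$ has derivative $2(w^2-q_0)/w$. Its absolute value is at most $6|w-\sqrt{q_0}|$ if $w\ge\sqrt{q_0}/2$, and at most $2q_0/w$ otherwise. For $w$ between $\sqrt q$ and $\sqrt{q'}$, the second case forces $q_0\lesssim\omega$, by (A.5). The Cauchy–Schwarz inequality now gives

$$n|H^2(\theta',f_{\theta'})-H^2(\theta,f_{\theta'})|\lesssim n\omega(\rho\omega)^{1/2}+n\omega\rho\lesssim\kappa.$$

Together with (A.3), this proves (A.9).

*Step 2: hidden signs.* Choose a nondegenerate compact interval $J\subset(0,\infty)$ such that $I=J\cup(-J)$ contains no $\alpha_{0j}$. Round its endpoints to multiples of $h$. Fix $0<\lambda_-<\lambda_+<f_0(0)$ so that the values $f_0(u-\alpha_{0j})$, $u\in I$, lie in a fixed compact subset of $(\lambda_-,\lambda_+)$.

Since $g_0$ is bounded below on bounded sets, the sample can be generated as follows. With a small fixed probability an observation is *movable*, meaning that

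$$y=u+\xi h.$$

Here $u$ is uniform on $I$, $\xi$ is a fair sign, $x$ has its true law, and these three variables are independent. Otherwise the observation is drawn from the remainder of $P$. Each movable observation is independently *marked* with probability $\varepsilon$. Let $\mathcal A$ record everything except the signs, and hence the responses, of the marked observations.

Write $\nabla\phi(u)=\{\phi(u+h)-\phi(u-h)\}/2$, and let $\sum^*$ denote summation over marked observations. Then

$$\Lambda(\theta,f)=\bar\Lambda(\theta,f)+\sum\nolimits^*\xi_i\nabla\ell_{\theta,f}(x_i,u_i),\qquad\bar\Lambda=E(\Lambda\mid\mathcal A).$$

The function $\bar\Lambda(\theta,\cdot)$ is concave. Let $\bar f$ be an $\mathcal A$-measurable maximizer.

We need to compare sums with integrals. Split the cells into equal intervals of length about $n^{-9/10}$. By Bernstein's inequality, each such interval in $I$ contains at most $C\varepsilon n^{1/10}$ marked $u_i$. Moreover, the sum of $\delta(x_i)\delta(x_i)^T$ over these observations has smallest eigenvalue at least $c\varepsilon n^{1/10}$.

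Let $\phi:\mathbb R\to\mathbb R^k$ have supremum norm and variation at most $V$, let $S\subset I$ be a union of cells, and let $p\in\{1,2\}$. Approximating $\phi$ by a constant on each small interval gives

$$c\varepsilon n\int_S\|\phi\|^p-Cn^{1/10}V^p\le\sum\nolimits^*_{u_i\in S}|\delta(x_i)^T\phi(u_i)|^p\le C\varepsilon n\int_S\|\phi\|^p+Cn^{1/10}V^p.\tag{A.10}$$

The same holds with $\varepsilon$ replaced by one for the movable observations. It also holds, again without $\varepsilon$, for the responses of the unmarked observations on any fixed bounded interval.

For regular $(\theta,f)$, the mean value theorem, (A.5) and (A.10) imply

$$\sum\nolimits^*\Big|\nabla\ell_{\theta,f}-\frac{A_\theta\nabla f}{g_0}\Big|(x_i,u_i)\lesssim\sqrt\omega\,nh,\qquad\sum_{\rm movable}(\nabla\ell_{\theta,f})^2\lesssim\sqrt\omega\,nh.\tag{A.11}$$

By (R) and (A.2), the sums of $\xi_i\nabla\ell_{\theta,f}$ over the movable observations, and over the marked ones, are $\tilde O(\sqrt{nh})$ uniformly in $f$. In particular, every $f$ that maximizes $\bar\Lambda(\theta,\cdot)$ to within $\tilde O(\kappa)$ gives a regular pair.

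Let $f^\circ$ be either $f_\theta$ or the fitted function at a maximizer over the ball about $\theta$. It does not depend on the marks. Bernstein's inequality for the marks, with (A.11), gives

$$\sum\nolimits^*\xi_i\nabla\ell_{\theta,f^\circ}=\varepsilon\sum_{\rm movable}\xi_i\nabla\ell_{\theta,f^\circ}+\tilde O(\omega^{1/4}\sqrt{nh})=\tilde O(\kappa).$$

The corresponding sum for $\bar f$ is $\tilde O(\omega^{1/4}\sqrt{nh})$, by Hoeffding's inequality given $\mathcal A$. Combining these facts with (A.9), we find that with probability tending to one,

$$E\{U(\theta)\mid\mathcal A\}-\bar\Lambda(\theta,\bar f)\lesssim\kappa,\qquad\bar\Lambda(\theta,\bar f)-\bar\Lambda(\theta,f^\circ)\lesssim\kappa.\tag{A.12}$$

The next step uses the fact that $\kappa=\varepsilon\sqrt{nh}$ is smaller than $\sqrt{\varepsilon nh}$.

*Step 3: near maximizers fall in nearly the same places.* Work on the $\mathcal A$-measurable event where the first bound in (A.12), the comparisons (A.10) and the regularity just noted all hold. Let $f\in\mathcal G$ be any function with

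$$D:=\bar\Lambda(\theta,\bar f)-\bar\Lambda(\theta,f)\lesssim\kappa.$$

We claim that, for every union $S\subset I$ of $\tilde O(n^{1/3})$ cells,

$$\sum\nolimits^*_{u_i\in S}|\nabla\ell_{\theta,f}-\nabla\ell_{\theta,\bar f}|\lesssim\varepsilon^{1/4}\,\varepsilon nh.\tag{A.13}$$

Divide $[\lambda_-,\lambda_+]$ into equal *inner* bands of height about $\omega$, and add the two outer bands $[0,\lambda_-]$ and $[\lambda_+,M]$. Let $c_b$ be the projection of $\mathbb R$ onto band $b$, and put

$$\phi_b=c_b\circ f-c_b\circ\bar f.$$

The $\phi_b$ sum to $f-\bar f$ and have a common sign at each point. If $\phi$ is the sum of any subfamily, then $\bar f+\phi\in\mathcal G$ and $|\phi|\le|f-\bar f|$.

The derivative of $\bar\Lambda$ at $\bar f$ in each direction $\phi_b$ is nonpositive. By concavity, these derivatives sum to at least $-D$. So the derivative in any such direction $\phi$ is at least $-D$.

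Since $q\le M+1$, strong concavity of the logarithm and (A.10) give, for every fixed $R$,

$$n\int_{-R}^R(f-\bar f)^2\le C_R(D+n^{1/10}).$$

A sum $\phi$ over inner bands is supported in a fixed bounded set, by (A.5). On the support of $A_\theta\phi$, both $\bar q=A_\theta\bar f+n^{-2}$ and $\bar q+A_\theta\phi$ are bounded below. Taylor's formula and (A.10) thus give, for all values of the signs and every set $\mathcal B$ of inner bands,

$$\Lambda\Big(\theta,\bar f+\sum_{b\in\mathcal B}\phi_b\Big)\ge\Lambda(\theta,\bar f)+\sum_{b\in\mathcal B}X_b-C(D+n^{1/10}),$$

where $X_b=\sum^*\xi_i\nabla(A_\theta\phi_b/\bar q)(x_i,u_i)$.

Hold $\mathcal A$ and $f$ fixed, choose $\mathcal B=\{b:X_b>0\}$, and average over the signs. Khintchine's inequality and (A.12) yield

$$\sum_b\Big[\sum\nolimits^*\{\nabla(A_\theta\phi_b/\bar q)\}^2\Big]^{1/2}\lesssim\kappa.$$

Here and below, sums over $b$ run over the inner bands. Suppressing $x$, we have

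$$\nabla(A_\theta\phi_b/\bar q)(u)=\frac{A_\theta\nabla\phi_b(u)}{\bar q(u+h)}+A_\theta\phi_b(u-h)\,\nabla(1/\bar q)(u).$$

There are $O(1/\omega)$ bands and $|\phi_b|\le C\omega$. By (A.11), the last term contributes $\tilde O(\omega^{1/4}\sqrt{nh})=o(\kappa)$ in total. Put $a_b^2=\sum_j\int_I\{\nabla\phi_b(u-\alpha_j)\}^2du$. Then (A.10) gives

$$\sum_ba_b\lesssim\kappa/\sqrt{\varepsilon n}=\sqrt{\varepsilon h}.$$

Also $a_b\le C\omega\sqrt h$, since $\phi_b$ has variation $O(\omega)$.

Let $\mu_b=\sum_j|\{u\in S:\nabla\phi_b(u-\alpha_j)\ne0\}|$. The intervals on which a monotone function traverses different bands have disjoint interiors, and $\nabla$ lengthens each by $2h$. Hence $\sum_b\mu_b\le C(|S|+h/\omega)\lesssim h/\omega$.

The outer bands do not contribute at the points $u\pm h-\alpha_j$, $u\in I$, by (A.5). Therefore

$$\sum_j\int_S|\nabla(f-\bar f)(u-\alpha_j)|\,du\le\sum_b\mu_b^{1/2}a_b\le\Big(\sum_b\mu_ba_b\Big)^{1/2}\Big(\sum_ba_b\Big)^{1/2}\lesssim\varepsilon^{1/4}h.$$

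Now (A.10) and (A.11) prove (A.13).

The bound (A.13) remains true with $\ell_{\theta',f}$ in place of $\ell_{\theta,f}$ when $\|\theta'-\theta\|\le\rho$. Indeed, $\log(f+n^{-2})$ has variation $O(L)$, and an interval of length $O(\rho)$ contains $O(\varepsilon n\rho)$ marked $u_i$. The additional error is thus $\tilde O(\varepsilon^2\,\varepsilon nh)$.

*Step 4: the two fits fall in different places.* Put $f_1=f_{\theta_0}$ and $f_2=f_{\theta_m}$, and let $\ell_1=\ell_{\theta_0,f_1}$ and $\ell_2=\ell_{\theta_m,f_2}$. We claim that, with probability tending to one, some union $S\subset I$ of $\tilde O(n^{1/3})$ cells satisfies

$$\sum\nolimits^*_{u_i\in S}|\nabla\ell_1-\nabla\ell_2|\ge L^{-C}\varepsilon nh.\tag{A.14}$$

Let $\nu$ be the restriction of $-df_1$ to the cells selected in Lemma 2, and put $G(u)=\nu((u-h,u+h))$. Cover the middle third of $J$ by consecutive blocks of $\lfloor\omega/h\rfloor$ cells, and let $J_0$ be their union. For each block containing a selected cell, let $N_l$ be the number of such cells and $V_l$ their total mass.

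By (A.5), Lemma 2 and (A.6),

$$\sum V_l\ge c,\qquad\sum N_l\lesssim\omega^{-1},\qquad\sum V_l^2\lesssim\omega.$$

Hölder's inequality gives $(\sum V_l)^3\le(\sum V_l/N_l)(\sum N_l)(\sum V_l^2)$. Hence $\sum V_l/N_l\ge L^{-C}$.

Within block $l$, consider the arithmetic progressions of step $2|m|h$. The variation of $G$ along a progression is at least its maximum minus its minimum. Integrate over the starting point. The maxima contribute at least $hV_l/N_l$, because $G\ge V_l/N_l$ on the heaviest cell. The minima contribute at most $Ch/\omega$ times the integral of $G$ over the block. Thus

$$\int_{J_0}|G(u)-G(u-2mh)|\,du\ge h\sum_lV_l/N_l-Ch^2/\omega\ge L^{-C}h.$$

The integrand is supported on a union $S_0\subset J_0$ of $\tilde O(n^{1/3})$ cells. Replacing $G$ by $-2\nabla f_1$ changes the integral over $S_0$ by $O(hn^{-1/5})$.

Set $\Delta(u)=\nabla f_1(u)-\nabla f_2(u-mh)$. Both $\nabla f_1$ and $\nabla f_2$ are odd, so

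$$\Delta(u)+\Delta(2mh-u)=\nabla f_1(u)-\nabla f_1(u-2mh).$$

For $S=S_0\cup(2mh-S_0)$, it follows that $\int_S|\Delta|\ge L^{-C}h$. Finally,

$$A_{\theta_0}\nabla f_1-A_{\theta_m}\nabla f_2=\delta(x)^T\big(\Delta(u-\alpha_{0j})\big)_{j\le k},$$

and $\alpha_{01}=0$. So (A.10) with $p=1$ and (A.11) give (A.14).

*Step 5: tilting the signs.* Given $\mathcal A$, draw an auxiliary set of fair signs for the marked observations. From that sample compute $\ell_1,\ell_2$ and $S$, taking $S$ empty if (A.10) or Step 4 fails. Define

$$s_i=1\{u_i\in S\}\,\operatorname{sign}\{(\nabla\ell_1-\nabla\ell_2)(x_i,u_i)\},\qquad T(\ell)=\sum\nolimits^*s_i\nabla\ell(x_i,u_i).$$

Fix an integer $N$ and put $\tau=\varepsilon n^{-2/3}h^{-1/2}$. Using one fresh uniform variable for each marked $i$, construct monotonically coupled signs $\xi_i^{(a)}$, $a=0,\dots,N$, with conditional means $a\tau s_i$. A superscript $(a)$ refers to the resulting sample.

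Sample $0$ has the original law. Since

$$\tau^2\sum s_i^2\lesssim\tau^2\varepsilon n^{4/3}h=\varepsilon^3,$$

for large $K$ each of these samples, jointly with $\mathcal A$ and the auxiliary signs, is within total variation distance $o(1)$ of sample $0$.

With probability tending to one, (A.12) therefore holds for the auxiliary fits and for the maximizers over both balls in all $N+1$ samples. At each centre, $\bar f$ is the same for all of them. By Step 3, the maximizers over $B_0$ have $T=T(\ell_1)+\tilde O(\varepsilon^{1/4}\varepsilon nh)$, and those over $B_m$ have $T=T(\ell_2)+\tilde O(\varepsilon^{1/4}\varepsilon nh)$. By (A.14), for large $K$ the first of these values exceeds the second by at least $L^{-C}\varepsilon nh$.

Put $\sigma=\tau\varepsilon nh=\varepsilon^{7/2}n^{1/9}$. For $a<b$, (R) and (A.2) give, uniformly over both balls and over $\mathcal G$,

$$\Lambda^{(b)}(\theta',f)-\Lambda^{(a)}(\theta',f)=(b-a)\tau T(\ell_{\theta',f})+\tilde O(\sqrt\sigma).$$

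Evaluate this at the maximizer over $B_0$ in sample $a$, and at the maximizer over $B_m$ in sample $b$. With $Y=U(B_0)-U(B_m)$, we obtain

$$Y^{(b)}-Y^{(a)}\ge L^{-C}\sigma>2\varepsilon^5n^{1/9}$$

with probability tending to one, provided $K$ is large.

The $N+1$ events $\{|Y^{(a)}|\le\varepsilon^5n^{1/9}\}$ thus have pairwise intersections of vanishing probability. Their probabilities differ by $o(1)$, so each is at most $1/(N+1)+o(1)$. The choice of $K$ does not depend on $N$ or $m$. Letting $N\to\infty$ proves the lemma. ∎

### A.5 Proof of Theorem 1

Let $P^a$ be the law with parameter $(\theta_a,f_0)$, and let $p_a=A_{\theta_a}f_0$. Fix $N$, and construct samples $Z^0,\dots,Z^N$ from $P^0,\dots,P^N$ as follows. To pass from $a$ to $a+1$, keep each observation with probability $\min(1,p_{a+1}/p_a)$. Otherwise replace it by a fresh draw from the normalized measure $(P^{a+1}-P^a)_+$.

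Write $\Lambda^a,U^a$ for the criteria of sample $a$, and define

$$E_a=\{U^a(B_a)\ge U^a(\Theta)-2n^{1/10}\}.$$

The criterion is equivariant under translation of $y$, and by Section A.2 its maximizers stay away from the boundary of $\Theta$. Hence neither $\Pr(E_a)$ nor $EU^a(\Theta)$ depends on $a$, up to $o(1)$. We show that $\Pr(E_a\cap E_b)\to0$ for $a<b$.

Let $(\theta^\circ,f^\circ)$ maximize $\Lambda^a$ over $B_a\times\mathcal G$ on the event $E_a$, and over $\Theta\times\mathcal G$ otherwise. Construct a further sample $Z^-$ from $P^{2a-b}$ by running the replacement scheme downward from $Z^a$. Define the nonnegative deficits

$$D^b=U^b(\Theta)-\Lambda^b(\theta^\circ,f^\circ),\qquad D^-=U^-(\Theta)-\Lambda^-(\theta^\circ,f^\circ).$$

For a fixed bounded function $\ell$, conditioning on the first replacement gives

$$E\{\ell(Z_i^b)\mid Z^a\}-\ell(Z_i^a)=\sum_{l=a}^{b-1}\pi_l(Z_i^a)\{Q_l\ell-\ell(Z_i^a)\}.$$

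Here $\pi_l(z)$ is the probability that $z$ is first replaced in passing from $l$ to $l+1$. The law $Q_l$ of its final position does not depend on $z$. Finite Fisher information gives

$$P^a\pi_l^2\le P^l(1-p_{l+1}/p_l)_+^2\le Ch^2.$$

By (R) and (A.1), the sum of these conditional differences over $i$ is

$$n(P^b-P^a)\ell+\tilde O(1+\sqrt n\,h),$$

uniformly over $\ell=\ell_{\theta,f}$. The same reasoning applies to $Z^-$.

Since $f_0'$ has bounded variation, $P^b+P^{2a-b}-2P^a$ has total variation $O(h^2)$. Also $|\ell_{\theta,f}|\le CL$. Adding the two deficits therefore cancels the first-order terms, and

$$E(D^b+D^-)\lesssim nh^2+n^{1/10}\lesssim\varepsilon^6n^{1/9}.$$

For large $K$, Markov's inequality gives $D^b+2n^{1/10}\le\varepsilon^5n^{1/9}$ with probability tending to one.

On $E_a\cap E_b$ we have

$$|U^b(B_a)-U^b(B_b)|\le D^b+2n^{1/10}.$$

By translation, the left side has the law of $|U(B_{a-b})-U(B_0)|$ under $P$. Lemma 3 now gives $\Pr(E_a\cap E_b)\to0$.

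Consequently $\limsup\Pr(E_0)\le1/(N+1)$ for every $N$, so $\Pr(E_0)\to0$. By Lemma 1,

$$\Pr(\hat\theta_n\in B_0)\le\Pr(E_0)+o(1).$$

The radius of $B_0$ is $n^{-4/9}L^{-5K}$, which proves the theorem. ∎

### A.6 Proof of Theorem 2

*Step 1: the tangent space.* Write $A=A_{\theta_0}$, and let $\dot\ell$ be the score for $\theta$. Put $\mathcal H=\{\zeta\in L_2(P):E(\zeta\mid x)=0\}$. Let $\mathcal T\subset\mathcal H$ be the closure of

$$\Big\{A\phi/g_0:\ \phi\text{ even},\ \phi/f_0\text{ bounded},\ \int\phi=0\Big\}.$$

This is the nuisance tangent space for $\mathcal F$. Indeed, let $\chi$ be smooth with compact support in $(0,f_0(0))$. After normalization, $f_0(1+\tau\chi\circ f_0)$ lies in $\mathcal F$ for small $|\tau|$. By strict monotonicity, the functions $\chi\circ f_0$ are dense among the even functions in $L_2(f_0)$. Thus $\tilde\ell$ is the projection of $\dot\ell$ onto $\mathcal H\ominus\mathcal T$.

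Let $\bar\psi_{s,t}$ be $\psi_{s,t}(\cdot\,;\theta_0,P)$ minus its conditional mean given $x$. By (2), its real and imaginary parts lie in $\mathcal H\ominus\mathcal T$. We show that their closed span is this whole space.

Suppose that $\zeta\in\mathcal H$ is orthogonal to all of them. Let $\phi$ be the even part of the integrable function $y\mapsto E\{a_P(x)(\zeta g_0)(x,y)\}$. Orthogonality says that the finite signed measure $(\zeta g_0-A\phi)\,dy\,dP(x)$ has zero Fourier transform at every rational point. Hence $\zeta=A\phi/g_0$ and $\int\phi=0$.

By Condition 1, up to constant factors,

$$P(A\phi/g_0)^2\asymp\int\frac{\sum_j\phi(y-\alpha_{0j})^2}{\sum_jf_0(y-\alpha_{0j})}\,dy.$$

Put $\phi_N=\phi1\{|\phi|\le Nf_0\}$. By dominated convergence, $A(\phi_N-f_0\int\phi_N)/g_0\to\zeta$ in $L_2(P)$. So $\zeta\in\mathcal T$, as required. The argument also shows that every element of $\mathcal T$ equals $A\phi/g_0$ for some even integrable $\phi$.

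*Step 2: nonsingularity.* Suppose that $c^T\tilde\ell=0$, where $c=(c_\beta,c_1,\dots,c_k)$. Then $c^T\dot\ell\in\mathcal T$, so for some even integrable $\phi$,

$$-\sum_j\delta_j(x)(c_\beta^Tx+c_j)f_0'(y-\alpha_{0j})=\sum_j\delta_j(x)\phi(y-\alpha_{0j}).$$

The Fourier transforms of $f_0$ and $\phi$ are real. For almost every $x$ and all small $t\ne0$, it follows that

$$\frac{\sum_j\delta_j(x)(c_\beta^Tx+c_j)e^{it\alpha_{0j}}}{\sum_j\delta_j(x)e^{it\alpha_{0j}}}$$

has zero real part. Letting $t\to0$ gives $c^Tv(x)=0$ almost surely, so $c=0$.

*Step 3: the expansion.* Let $\bar\Psi$ be the conditionally centred version of $\Psi(\theta_0,P)$, and put

$$\Gamma=P\bar\Psi\tilde\ell^T,\qquad W=(P\bar\Psi\bar\Psi^T+L^{-1}\mathrm{Id})^{-1}.$$

For each $c$, the vector $W\Gamma c$ minimizes

$$b\mapsto P(c^T\tilde\ell-b^T\bar\Psi)^2+\|b\|^2/L.$$

By Step 1 the minimum tends to zero. Therefore

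$$\Gamma^TW\bar\Psi\to\tilde\ell\ \text{ in }L_2(P),\qquad\Gamma^TW\Gamma\to\tilde I.\tag{A.15}$$

Differentiating (2) in $\theta$, with $\phi=f_0$, gives $\Gamma=-P\partial_\theta\Psi(\theta_0,P)$. With probability tending to one, the coordinates of $\Psi(\theta,P_n)$ and their first two $\theta$-derivatives are uniformly bounded. There are only $\lfloor L\rfloor$ coordinates, and $\|W\|,\|\hat W\|\le L$. Lemma 1 thus gives $\hat\Gamma-\Gamma=\tilde O(\omega)$, $\hat W-W=\tilde O(\omega)$ and

$$P_n\Psi(\hat\theta_n,P_n)=P_n\Psi(\theta_0,P_n)-\hat\Gamma(\hat\theta_n-\theta_0)+\tilde O(\omega^2).$$

By (2) with $Q=P_n$, the conditional means of the terms of $P_n\Psi(\theta_0,P_n)$, given all the covariates, sum to zero. We may therefore centre each term. Each coordinate is a linear combination of a bounded number of fixed bounded functions, whose coefficients change by $\tilde O(n^{-1/2})$ when $P_n$ is replaced by $P$. Hence

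$$P_n\Psi(\theta_0,P_n)=P_n\bar\Psi+\tilde O(n^{-1}).$$

Substituting into (3) yields

$$\tilde\theta_n-\theta_0=(\Gamma^TW\Gamma)^{-1}P_n(\Gamma^TW\bar\Psi)+\tilde O(n^{-2/3}).$$

The stated expansion follows from (A.15) and Chebyshev's inequality. An estimator that is asymptotically linear with influence function $\tilde I^{-1}\tilde\ell$ is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
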